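# Syntax from a Finite Corpus: Optimal Rates for Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailly, Leblond and Gábor (2023) proposed to learn syntactic categories by maximizing *abstraction*, and proved that the empirical maximizer finds a minimal syntax in the limit. Their theorem gives neither a rate nor an efficient algorithm. We provide both. When structure and context are independent, a linear-time learner identifies the canonical minimal syntax with exponentially small error probability, without any entropy assumption. For $V$ words and sentences of length at most $n$, we determine the minimax distance to perfect abstraction up to absolute constants, at every sample size. Reaching a small distance $\varepsilon$ takes $\Theta\big([n(V+\sqrt{nV})+V\log(1/\varepsilon)]/\varepsilon\big)$ sentences, whereas the empirical maximizer can need $\min(n,V)^{\Omega(n)}$. When independence fails, a polynomial-time learner competes with the best partition within a factor that is optimal up to logarithms.

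## 1 Introduction

A learner meets only a tiny fraction of the sentences of its language. A criterion for syntactic categories therefore has to do more than select the right categories once the whole distribution is known. It must be usable on a corpus in which almost no sentence is repeated.

Bailly et al. (2023) give a criterion that assumes no particular model of grammar. A partition of the vocabulary should retain the information needed to order a bag of words, and carry no information about context. Abstraction measures how closely a partition meets these two demands. Their main result (Proposition 1 and Corollary 1) is that the plug-in estimate of abstraction is consistent, and that its maximizer induces a minimal syntax with probability tending to one. They note that no rate of estimation can be guaranteed on infinite supports, and they leave the search over partitions to heuristics.

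Abstraction is built from entropies of whole sentences, so one might expect its maximization to need exponentially many examples. This is true of the plug-in maximizer (Proposition 1 below). We show that other learners can maximize abstraction without estimating it.

- **Identification.** We replace convergence in probability to some minimal syntax by almost sure identification of the canonical one, with an explicit exponential bound and in linear time (Theorem 1).
- **Optimal rate.** We find the minimax distance to perfect abstraction in terms of corpus size, vocabulary size and sentence length (Theorem 2).
- **Arbitrary distributions.** We give a polynomial-time guarantee that does not require a minimal syntax to exist (Theorem 3), with a nearly matching lower bound (Proposition 2).

All proofs are in the Appendix.

### 1.1 Related work

The separation of syntactic from contextual information goes back to Bailly and Gábor (2020). We know of no guarantee for abstraction beyond that of Bailly et al. (2023). Work on entropy estimation gives optimal rates on finite alphabets (Jiao et al., 2015; Wu and Yang, 2016) and describes what is possible on countable ones (Antos and Kontoyiannis, 2001; Cohen et al., 2021). Applied to sentences, such worst-case bounds are exponential in the length. Recent analyses of sample complexity for latent hierarchies (Korchinski et al., 2026; Parley et al., 2026) assume a context-free generative model, whereas here the distribution of contexts is unrestricted.

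Our first learner applies to the sample the merging construction that Bailly et al. (2023, Lemma 12) apply to the true distribution. Connected components play a similar role in common information (Gács and Körner, 1973) and in the learning of substitutable languages (Clark and Eyraud, 2007). Charging errors to merges is in the spirit of the sampling lemma of Karger et al. (1995), and connectivity under random groups of edges is studied by Ghaffari et al. (2017). The additional difficulty here is that a merge needs two sentences of the same length.

Our second learner uses the extension of Lovász (1983), applied to partition problems by Chekuri and Ene (2011), and the random partition of Calinescu et al. (2005). The lower bounds use the method of Assouad (1983) and collision arguments like those of Batu et al. (2005).

## 2 Partitions and Information

### 2.1 Minimal factorizations

We recall the framework of Bailly et al. (2023). The vocabulary $A$ has $V\ge2$ words, $p$ is a distribution on the set $A^+$ of nonempty sentences, and logarithms are natural. A mapping $f$ on $A$ acts on sentences word by word, and we identify it with the partition it induces. We call $f(\boldsymbol w)$ the *pattern* of $\boldsymbol w$.

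| Symbol | Meaning |
|---|---|
| $W$, $L$ | a random sentence and its length |
| $\pi_\ell$, $p_\ell$ | $p(A^\ell)$, and $p$ conditioned on $A^\ell$ |
| $\langle\!\langle \boldsymbol w\rangle\!\rangle$ | the bag of words of $\boldsymbol w$ |
| $\mu(\boldsymbol w)$ | the number of permutations of positions that fix $\boldsymbol w$ |
| $id$, $z$ | the identity and the constant mapping |
| $\lesssim$, $\asymp$ | comparison up to absolute constants |

*Table 1: Notation. Lengths with $\pi_\ell=0$ are ignored throughout.*

**Definition 1.** The mapping $f$ *factorises* $p$ if, on every bag of positive probability,
$$p(\boldsymbol w\mid\langle\!\langle \boldsymbol w\rangle\!\rangle)=\frac{\mu(\boldsymbol w)}{\mu(f(\boldsymbol w))}\;\mathbf P\big[f(W)=f(\boldsymbol w)\;\big|\;\langle\!\langle f(W)\rangle\!\rangle=\langle\!\langle f(\boldsymbol w)\rangle\!\rangle\big].$$
It is *minimal* if under each $p_\ell$ the pattern $f(W)$ takes a single value $\tau_\ell$, the *template*. We call $p$ *autonomous* if it has a minimal factorization.

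This form of minimality is Lemma 4 of Bailly et al. The syntax induced by $f$ is
$$\mathcal G(p,f)=\{\boldsymbol w:\mathbf P[f(W)=f(\boldsymbol w)]>0\}.$$
A syntax induced by a minimal factorization is a *minimal syntax*. The intersection of all minimal syntaxes is the *canonical* one, $\mathcal G^*(p)$.

### 2.2 Distance to perfect abstraction

Let $W\sim p_\ell$, let $Y$ be an independent uniform permutation, and let $X$ be the shuffled sentence with $Y(X)=W$. Put $H_\ell(f)=H(f(W))$ and
$$S_\ell(f)=H(Y\mid f(X))=H\big(f(W)\mid\langle\!\langle f(W)\rangle\!\rangle\big)+\mathbf E\log\mu(f(W)).\tag{1}$$
The second equality holds because $f(X)$ is a uniform shuffle of $f(W)$, and given both, $Y$ is uniform on $\mu(f(W))$ permutations. Let $\Delta_\ell(f)=S_\ell(f)-S_\ell(id)\ge0$ and $D_\ell=\Delta_\ell+H_\ell$.

**Definition 2.** The *contextual information*, the *structural deficit* and the *loss* of $f$ are
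$$i_c(p\|f)=\sum_\ell\pi_\ell H_\ell(f),\qquad \Delta(p\|f)=\sum_\ell\pi_\ell\Delta_\ell(f),\qquad D=\Delta+i_c .$$

These sums are defined in $[0,\infty]$ for every $p$. When the entropies used by Bailly et al. are finite, $i_c$ agrees with their definition, and their Lemma 9 gives $\Delta(p\|f)=i_s(p\|id)-i_s(p\|f)$, where $i_s$ is structural information. We measure distances in the information space by a $q$-norm, $1\le q\le\infty$. Abstraction is then $\alpha=\exp(-\|(\Delta,i_c)\|_q)$, so that
$$D/2\le-\log\alpha\le D .$$

## 3 Learning from Slots

A *learner* receives $N$ independent sentences from $p$ and returns a mapping on $A$. It may be randomized.

A *slot* is a pair $(i,\ell)$ with $1\le i\le\ell$. A sentence $\boldsymbol w$ of length $\ell$ places the word $w_i$ in the slot $(i,\ell)$. For a set $E$ of sentences, let $g_E$ be the finest partition of $A$ in which words placed in a common slot are equivalent. We write $g_p$ when $E=\operatorname{supp}p$, and $g_t$ when $E$ consists of the first $t$ sampled sentences. The next lemma restates facts from Bailly et al. in the form we need.

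**Lemma 1.**

1. A minimal mapping $m$ factorises $p$ if and only if each $p_\ell$ is invariant under the permutations that fix $\tau_\ell$. In that case $S_\ell(m)=S_\ell(id)=\log\mu(\tau_\ell)$.
2. If $p$ is autonomous, then $g_p$ is a minimal factorization and $\mathcal G(p,g_p)=\mathcal G^*(p)$.

**Definition 3.** The *slot learner* returns the partition $\hat f_N$ obtained from $g_N$ by pooling all unseen words into one separate class.

This learner has no parameters. It computes the connected components of the graph joining words to their slots, in time linear in $V$ plus the number of tokens.

**Example 1.** The corpus *owls hunt voles*, *voles dig burrows*, *owls sleep* gives the classes {owls, voles, burrows}, {hunt, dig} and {sleep}. The last sentence merges nothing, because it is alone in its length. Adding *moles dig* merges *moles* with the nouns and *sleep* with the verbs. The wait for a second sentence of the same length is the source of the square roots below.

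## 4 Maximizing Abstraction

### 4.1 Exact identification

Call $E\subseteq\operatorname{supp}p$ *complete* if $g_E=g_p$ and $E$ uses every word that occurs under $p$.

**Definition 4.** The *margin* $\gamma_n(p)$ is the least probability of a set of sentences whose removal from $\operatorname{supp}p\cap A^{\le n}$ leaves an incomplete set.

Since $A$ is finite, some finite set is complete. Hence every $p$ has $\gamma_n(p)>0$ for all large $n$.

**Theorem 1.** *Let $p$ be any autonomous distribution on $A^+$, and let $n\ge1$. With probability at least*
$$1-3V\exp\Big(-\frac{\gamma_n(p)\,N}{101\sqrt n}\Big),$$
*we have $\mathcal G(p,\hat f_{N'})=\mathcal G^*(p)$ and $D(p\|\hat f_{N'})=0$ for all $N'\ge N$.*

*Conversely, let $n\ge2$, $0<\gamma\le1/2$ and $N\le\sqrt{n-1}/(2\gamma)$. For every learner there is an autonomous $p$ on $\{a,b\}^{\le n}$ with $\gamma_n(p)\ge\gamma$ on which the learner fails to induce a minimal syntax with probability at least $1/4$.*

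### 4.2 The minimax rate

Rare words make the margin small. The next result does not depend on the margin. Put
$$x=\frac{V+\sqrt{nV}}{N},\qquad R(N,V,n)=n\log\big(1+\min\{x,n,V\}\big)+\frac VN\log\Big(1+\frac NV\Big).$$

**Theorem 2.** *For all $N\ge1$, $V\ge4$ and $n\ge8$,*
$$\inf_{\hat f}\ \sup_{p}\ \mathbf E\,D(p\|\hat f)\ \asymp\ R(N,V,n),$$
*where $\hat f$ ranges over all learners and $p$ over all autonomous distributions on $A^{\le n}$. The slot learner attains this rate.*

In particular, for $\varepsilon$ below an absolute constant, the number of sentences necessary and sufficient for expected loss $\varepsilon$ is of order
$$\frac{n(V+\sqrt{nV})+V\log(1/\varepsilon)}{\varepsilon}.$$

### 4.3 Without independence

One ambiguous word can make the slot learner merge two categories. For general distributions we replace connectivity by a distance between words and slots.

Fix $n\ge2$ and discard sampled sentences longer than $n$. Let $\Sigma$ be the set of slots with $\ell\le n$, and let $\hat\pi_\ell$ be the number of sampled sentences of length $\ell$ divided by $N$. For a pseudometric $\delta$ on $A\cup\Sigma$ with values in $[0,1]$, define
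$$M_\ell(\delta)=\sum_{i=1}^\ell\int_0^1\log\#\{j\le i:\delta((i,\ell),(j,\ell))\le r\}\,dr,$$
$$\hat h(\delta)=\frac1N\sum_{\boldsymbol w}\sum_{i\le|\boldsymbol w|}\delta\big(w_i,(i,|\boldsymbol w|)\big),$$
where $\boldsymbol w$ runs over the retained sample. The first quantity penalizes confusing the positions of a sentence. The second penalizes separating a word from the slots it fills. Set $\lambda=7\log(nN)$ and $\beta=2+4\log n$.

**Definition 5.** The *metric learner* proceeds as follows.

1. Find a pseudometric $\hat\delta$ minimizing $\Phi(\delta)=\sum_{\ell\le n}\hat\pi_\ell M_\ell(\delta)+4\lambda\beta\,\hat h(\delta)$ to within $1/N$.
2. Independently draw $\rho$ uniform in $(0,1/2)$ and a uniform ordering of $\Sigma$.
3. Label each point of $A\cup\Sigma$ by the first slot within $\hat\delta$-distance $\rho$, or by $0$ if there is none. Return the labels of the words, $\tilde f_N$.

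**Theorem 3.** *The metric learner runs in time polynomial in $N$, $V$ and $n$. There is an absolute constant $C$ such that, for every distribution $p$ on $A^+$ and every mapping $f$,*
$$\mathbf E\,D(p\|\tilde f_N)\le2\Delta(p\|f)+Cn\log^2(nN)\Big(i_c(p\|f)+\frac{V+n}N\Big)+2\log V\cdot\mathbf E[L\,\mathbf 1_{L>n}].$$

By Theorem 2, the term in $1/N$ is optimal up to logarithms when $N\ge V\ge n$. The theorem also gives rates on infinite supports. If $p$ is autonomous and $L$ has an exponential tail, taking $n$ of order $\log N$ gives expected loss $O(\log^4N/N)$, with a constant depending only on $V$ and the tail bound.

## 5 Limits of Learning

**The plug-in maximizer.** This learner maximizes $\alpha(\hat p_N\|f)$, where $\hat p_N$ is the empirical distribution. No sharper analysis of it could give the theorems above.

**Proposition 1.** *Let $k=\min(n,V)\ge2$.*

1. *There is an autonomous $p$ on $A^n$ with $\gamma_n(p)\ge1/2$ such that, on every sample, every plug-in maximizer has loss at least $\frac n4\log k-2\log N$. If $N<k^{n/8}$, no plug-in maximizer induces a minimal syntax.*
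2. *There is an autonomous $p$ on $\{a,b\}^+$ such that almost surely, for all large $N$, the plug-in maximizer does not induce a minimal syntax.*

On the first distribution, the slot learner succeeds with high probability after $O(\sqrt n\log V)$ sentences. The second has infinite entropy. It shows that Corollary 1 of Bailly et al. needs a finiteness hypothesis, which is implicit in their use of entropy differences. Theorem 1 needs none.

**The approximation factor.** Without autonomy, a multiplicative loss is unavoidable for statistical reasons alone.

**Proposition 2.** *Let $k=\min(n,V)\ge2$, $2\le N\le k^{n/16}$ and $0<\eta\le1$. For every learner $\hat f$ there is a distribution $p$ on $A^{\le n}$ with*
$$\min_fD(p\|f)\le2\eta\log N\qquad\text{and}\qquad\mathbf E\,D(p\|\hat f)\ge\frac{\eta\,n\log k}{32}.$$

Thus, for corpora of polynomial size, the factor $n\log^2(nN)$ in Theorem 3 can be improved only by logarithms, even with unlimited computation.

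## 6 Conclusion

Under independence of structure and context, the optimal sample size for abstraction is linear in the vocabulary and polynomial in the sentence length, and a linear-time learner attains it. Without independence, linear programming gives nearly the best possible approximation. Both learners rely on the positions that words occupy and never estimate the probability of a whole sentence.

## 7 Limitations

The results are theoretical and assume independent sentences. Autonomy allows only one template per length, so Theorems 1 and 2 concern an idealized language. Theorem 3 holds for every distribution, but is informative only when some partition has small loss. Theorem 2 is sharp up to constants, while logarithmic gaps remain in Theorems 1 and 3. Proposition 1 concerns fixed $q$-norms, and not the data-dependent normalization used in the experiments of Bailly et al.

## Appendix – Proofs

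### A. Counting merges

**Proof of Lemma 1.** (1) For minimal $m$, the conditional probability on the right of Definition 1 is the indicator of $m(\boldsymbol w)=\tau_\ell$. The arrangements of a bag that have pattern $\tau_\ell$ form one orbit of the stabilizer of $\tau_\ell$, of size $\mu(\tau_\ell)/\mu(\boldsymbol w)$. So factorization means uniformity on each such orbit. The values of $S_\ell$ follow from (1).

(2) The partition $g_p$ is minimal and refines every minimal factorization $m$. The stabilizers of its templates are thus subgroups of those of $m$, and part 1 shows that it factorises $p$. Refinement also gives $\mathcal G(p,g_p)\subseteq\mathcal G(p,m)$. □

For a partition $g$ and sentences $\boldsymbol w,\boldsymbol w'$ of equal length, let $r_g(\boldsymbol w,\boldsymbol w')$ be the number of classes lost when $w_i$ is identified with $w'_i$ for all $i$. This is the size of a spanning forest of the graph with edges $\{g(w_i),g(w'_i)\}$.

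The word pairs of such a forest generate all these identifications over any coarser partition too. Hence $r_g$ does not increase when $g$ is coarsened. Taking the union of two forests gives
$$r_g(\boldsymbol w,\boldsymbol w')\le r_g(\boldsymbol w,\boldsymbol w'')+r_g(\boldsymbol w',\boldsymbol w'').\tag{2}$$
Put $r_\ell(g)=\mathbf E\,r_g(W,W')$, where $W,W'$ are independent with law $p_\ell$.

**Lemma 2.** For every $p$ on $A^+$ and $N\ge1$, we can write $\mathbf E\,r_\ell(g_N)=v_\ell+u_\ell$ with $v_\ell,u_\ell\ge0$ and, for every $n$,
$$\sum_\ell\pi_\ell v_\ell\le\frac{4V}N,\qquad\sum_{\ell\le n}\pi_\ell\sqrt{u_\ell}\le\frac{4\sqrt{nV}}N .$$

*Proof.* Extend the sample to an infinite i.i.d. sequence. Let $O_{\ell,t}$ be the event that length $\ell$ occurs among the first $t$ sentences, and let $v_{\ell,t}=\mathbf E[r_\ell(g_t);O_{\ell,t}]$.

Condition on the first $t$ sentences, and suppose that one of them, $\boldsymbol w$, has length $\ell$. If the next sentence $W$ has length $\ell$, the number of classes drops by $r_{g_t}(W,\boldsymbol w)$. By (2), the mean of this drop under $p_\ell$ is at least $r_\ell(g_t)/2$. The total drop over all steps is less than $V$, so
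$$\sum_{t\ge0}\sum_\ell\pi_\ell v_{\ell,t}\le2V.\tag{3}$$

Let $t_0=\lfloor N/2\rfloor$, and define
$$v_\ell=\mathbf E[r_\ell(g_N);O_{\ell,t_0}],\qquad u_\ell=\mathbf E[r_\ell(g_N);O_{\ell,t_0}^c].$$
For $t_0\le t\le N$, monotonicity gives $v_{\ell,t}\ge v_\ell$. There are at least $N/2$ such $t$, so (3) gives the first bound.

Now let $0\le t\le t_0$. A sentence that is alone in its length can be deleted without changing the partition. Restricting to the event that length $\ell$ occurs exactly once among the first $t+1$ sentences, we get
$$v_{\ell,t+1}\ge(t+1)\,\pi_\ell\,\mathbf E[r_\ell(g_t);O_{\ell,t}^c]\ge(t+1)\,\pi_\ell u_\ell .$$
Since $\sum_{t=0}^{t_0}(t+1)\ge N^2/8$, inequality (3) gives $\sum_\ell\pi_\ell^2u_\ell\le16V/N^2$. The second bound follows by Cauchy–Schwarz. □

### B. Proof of Theorem 1

**Upper bound.** We may assume $\gamma=\gamma_n(p)>0$. If the sample is complete, $\hat f_N$ differs from $g_p$ only by pooling words that never occur. It then has zero loss and induces $\mathcal G^*(p)$, by Lemma 1. Completeness persists as the sample grows, so it suffices to bound the probability that the first $N$ sentences are incomplete.

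Let $U$ be a nonempty proper subset of a class of $g_p$, with indicator $\chi$. A set of sentences *crosses* $U$ if it contains two sentences of equal length with different $\chi$-patterns. A set that does not cross $U$ is incomplete. In particular, we get an incomplete set by keeping, for each $\ell\le n$, only the sentences with one most probable $\chi$-pattern. The mass removed from $p_\ell$ is at most $e_\ell=\mathbf P[\chi(W)\ne\chi(W')]$. Therefore $\sum_{\ell\le n}\pi_\ell e_\ell\ge\gamma$.

Apply Lemma 2 to the law of $\chi(W)$, on a vocabulary of size 2, with sample size $B$. There $r_\ell(g_B)$ equals $e_\ell$ if the sample does not cross $U$, and is zero otherwise. Since $u_\ell\le1$, we have $u_\ell\le\sqrt{u_\ell}$, and
$$\gamma\,\mathbf P[U\text{ is not crossed}]\le\frac{8+4\sqrt{2n}}B\le\frac{14\sqrt n}B .$$
So a batch of $B=\lceil28\sqrt n/\gamma\rceil\le29\sqrt n/\gamma$ sentences crosses $U$ with probability at least $1/2$.

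Read the sample in batches of size $B$. Let $I$ count the current classes that are proper subsets of classes of $g_p$. Each crossed class merges with another class counted by $I$, so $I$ falls by at least half the number of crossed classes. Each batch thus multiplies $\mathbf EI$ by at most $3/4$.

Finally, every word that occurs under $p$ appears in a random sentence with probability at least $\gamma$. The sample is therefore incomplete with probability at most
$$V(3/4)^{\lfloor N/B\rfloor}+Ve^{-\gamma N}\le3Ve^{-\gamma N/(101\sqrt n)},$$
using $29/\log(4/3)<101$.

**Lower bound.** Give each length $2,\dots,n$ probability $2\gamma/(n-1)$, and put the remaining mass on the sentence $a$. Sentences of length at least 2 contain exactly one $b$. Under $p$, its position is uniform. Under $p'$, it is a fixed position $j_\ell$ for each length.

The only minimal factorization of $p$ is $z$, and the only one of $p'$ is $id$. In both cases the other partition induces a different syntax, as the sentence $aa$ shows. An incomplete set for $p$ has at most one sentence of each length, and an incomplete set for $p'$ omits a word. So both margins are at least $\gamma$.

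Choose the $j_\ell$ independently and uniformly. The two samples can then be coupled to agree unless some length $\ell\ge2$ is repeated, which has probability at most $2\gamma^2N^2/(n-1)\le1/2$. The error probability under $p$ and the average error probability under $p'$ thus sum to at least $1/2$. □

### C. Proof of Theorem 2: upper bound

Let $\varphi(y)=n\log(1+y)+y\log(1+1/y)$, with $\varphi(0)=0$. This function is increasing and concave, hence subadditive. Since $y\log(1+1/y)\le\min(1,\sqrt y)\le2\log(1+\sqrt y)$, we have
$$\varphi(y)\le4n\log(1+\sqrt y).\tag{4}$$

**Lemma 3.** Let $\xi,\xi'$ be random sequences of length $\ell\le n$, where $\xi$ uses a fixed set of at most $n^2$ symbols. Let $Z$ be the number of distinct symbols in $\{\xi_i:\xi_i\ne\xi'_i\}$. Then $H(\xi\mid\xi')\le4\varphi(\mathbf EZ)$.

*Proof.* Given $\xi'$ and $Z=k$, the sequence $\xi$ is determined by a set of $k$ symbols and one of $k+1$ options at each position. This leaves at most $n^{2k}(1+k)^n\le(1+k)^{3n}$ possibilities, because $(1+n)^k\le(1+k)^n$ for $0\le k\le n$. By Jensen's inequality, $H(\xi\mid\xi',Z)\le3n\log(1+y)$, where $y=\mathbf EZ$. The geometric law maximizes entropy for a given mean, so $H(Z)\le\log(1+y)+y\log(1+1/y)$. Add the two bounds. □

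Fix the sample, and write $f=\hat f_N$ and $m=g_p$. Distinct classes of seen words fill disjoint sets of slots, so $f$ has at most $n(n+1)/2+1\le n^2$ classes.

**Contextual information.** Apply Lemma 3 to $\xi=f(W)$ and $\xi'=f(W')$, with $W,W'$ independent of law $p_\ell$. A graph whose spanning forests have $r$ edges has at most $2r$ vertices in nontrivial components. Hence $Z\le2r_f(W,W')\le2r_{g_N}(W,W')$, and $H_\ell(f)\le8\varphi(r_\ell(g_N))$. Averaging over the sample and using Lemma 2, concavity and (4),
$$\mathbf E\,i_c(p\|f)\le8\sum_\ell\pi_\ell\big(\varphi(v_\ell)+\varphi(u_\ell)\big)\le8\varphi\Big(\frac{4V}N\Big)+32n\log\Big(1+\frac{4\sqrt{nV}}N\Big).$$

**Structural deficit.** By Lemma 1,
$$\Delta_\ell(f)=H(Y\mid f(X))-H(Y\mid m(X))\le H(m(X)\mid f(X)).\tag{5}$$
The sequence $\xi=m(X)$ uses only the symbols of $\tau_\ell$. Let $\xi'_i=m(X_i)$ if $X_i$ is a seen word, and let $\xi'_i$ be a dummy symbol otherwise. Since $f$ refines $m$ on seen words, $\xi'$ is a function of $f(X)$.

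Here $Z$ is at most the number of distinct unseen words in $W$. If the word $a$ appears in a sentence from $p$ with probability $q_a$, the overall mean of this number is $\sum_aq_a(1-q_a)^N\le V/N$. Lemma 3 and concavity give $\mathbf E\,\Delta(p\|f)\le4\varphi(V/N)$.

Together these bounds give
$$\mathbf E\,D(p\|f)\lesssim n\log(1+x)+\frac VN\log\Big(1+\frac NV\Big).$$
Counting symbols also gives $H_\ell(f)\le n\log\min(n^2,V)$ and, by (5), $\Delta_\ell(f)\le n\log\min(n,V)$. So $D(p\|f)\le3n\log\min(n,V)$ always. The smaller of the two estimates is $\lesssim R(N,V,n)$. □

### D. Proof of Theorem 2: lower bound

For a sentence $\boldsymbol w$, let $\Gamma_f$ be the group of permutations of positions that fix $f(\boldsymbol w)$. Define
$$\kappa_{\boldsymbol w}(f,m)=\log[\Gamma_f:\Gamma_f\cap\Gamma_m]+\log[\Gamma_m:\Gamma_f\cap\Gamma_m].$$
This depends on $\boldsymbol w$ only through its bag. It satisfies the triangle inequality, since any three subgroups satisfy
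$$[\Gamma_1:\Gamma_1\cap\Gamma_3]\le[\Gamma_1:\Gamma_1\cap\Gamma_2\cap\Gamma_3]\le[\Gamma_1:\Gamma_1\cap\Gamma_2]\,[\Gamma_2:\Gamma_2\cap\Gamma_3].$$

**Lemma 4.** If $m$ is a minimal factorization of $p$, then $2D(p\|f)\ge\mathbf E\,\kappa_W(f,m)$ for every $f$.

*Proof.* By Lemma 1, given the bag of $W$, the pattern $f(W)$ is uniform on an orbit of $\Gamma_m$. Hence $i_c\ge\mathbf E\log[\Gamma_m:\Gamma_f\cap\Gamma_m]$. By (1) and Lemma 1, $\Delta\ge\mathbf E\log(|\Gamma_f|/|\Gamma_m|)$. Therefore $2D\ge\Delta+2i_c\ge\mathbf E\,\kappa_W(f,m)$. □

**Rows against columns.** Let $y=\min(x,V,n/2)$ and $k=\max(2,\lfloor\sqrt y\rfloor)$, so that $k^2\le\min(V,n/2)$. Form $J=\lfloor V/k^2\rfloor$ disjoint $k\times k$ grids of words, and draw $\theta$ uniformly from $\{0,1\}^J$. The mapping $m_\theta$ sends a word of grid $j$ to its row number if $\theta_j=0$, and to its column number if $\theta_j=1$. It sends all remaining words to 1.

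Let $\nu=\lfloor n/(2k^2)\rfloor$. A *$j$-bag* is a bag of words from grid $j$ that contains each of them at least $\nu$ times. On a $j$-bag, the $\kappa$-distance between the row mapping and the column mapping is at least
$$2k\log\frac{(k\nu)!}{(\nu!)^k}\ge2k\nu\log k!\ge k^2\nu\log k\ge\frac n4\log k.\tag{6}$$

We now define $p$. Each grid receives total mass $\sigma\le1/J$, and the remaining mass goes to a fixed one-word sentence.

*Case $V\ge n$.* Take $\sigma=\min(1/J,1/(2N))$. For grid $j$, use the bag containing each word exactly $\nu$ times. Spread the mass uniformly over its arrangements with $m_\theta$-pattern $1^{k\nu}2^{k\nu}\cdots k^{k\nu}$.

Let $E_j$ be the event that no such arrangement is sampled. Then $\mathbf P[E_j]\ge1/2$. Since $J\ge V/(2k^2)$ and $x\le2V/N$,
$$J\sigma\ge\min\big(1,x/(8k^2)\big).\tag{7}$$

*Case $V<n$.* Give each grid its own set of $T=\lfloor n/(2J)\rfloor$ lengths in $(n/2,n]$. Each of these lengths has mass $\sigma/T$, where $\sigma=\min(1/J,\sqrt T/N)$. For each length $\ell$ of grid $j$, fix a $j$-bag of size $\ell$ and independently draw a uniform arrangement $\boldsymbol w^\ell$ of it. Let $p_\ell$ be uniform on the arrangements with the same $m_\theta$-pattern as $\boldsymbol w^\ell$. After averaging over $\boldsymbol w^\ell$, a single draw from $p_\ell$ is a uniform arrangement of the bag, whatever $\theta$ is.

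Let $E_j$ be the event that no length of grid $j$ is sampled twice. Then $\mathbf P[E_j^c]\le N^2\sigma^2/(2T)\le1/2$. Also $J\sqrt T\ge\sqrt{nJ}/2\ge\sqrt{nV}/(2\sqrt2\,k)$ and $x\le2\sqrt{nV}/N$, so (7) holds again.

In both cases $m_\theta$ is a minimal factorization, by Lemma 1. Given any sample in $E_j$, the bit $\theta_j$ is still uniform. By (6) and the triangle inequality, on each fixed $j$-bag the conditional mean of $\kappa(\hat f,m_\theta)$ is then at least $\frac n8\log k$. Lemma 4 gives, on average over the construction,
$$\mathbf E\,D(p\|\hat f)\ge\frac{n\log k}{32}\min\Big(1,\frac x{8k^2}\Big).$$
If $y<4$, then $y=x$ and $k=2$, so the bound is $\gtrsim nx$. Otherwise $k^2\le x$ and $1+2y\le k^5$, so it is $\gtrsim n\log(1+2y)$. Either way we obtain the first term of $R$.

**Rare words.** If $N<V$, the second term of $R$ is at most 1 and is dominated by the first. Suppose that $N\ge V$. Name the words $a,b,c_1,\dots,c_J$, where now $J=V-2$, and put $s=1/(4N)$.

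Independently for each $j$, give mass $s$ to one of the sentences $c_jb$ and $ac_j$, chosen uniformly. Give the remaining mass, at least $3/4$, to $ab$. Mapping each word to its position is a minimal factorization, and $S_2(id)=0$.

Call $j$ *wrong* for $f$ if $f(a)=f(b)$, or if the sentence containing $c_j$ has a pattern other than $f(ab)$. We claim that
$$D(p\|f)\ge\#\{\text{wrong }j\}\cdot s\log\frac1{Js}.$$
If $f(a)=f(b)$, then $\Delta\ge\frac34\log2>1/e\ge Js\log\frac1{Js}$. Otherwise the claim holds for $i_c$, because every pattern other than $f(ab)$ has probability at most $Js$.

The word $c_j$ is unseen with probability at least $3/4$, and $j$ is then wrong with conditional probability at least $1/2$. Hence
$$\mathbf E\,D(p\|\hat f)\ge\frac38\,Js\log\frac1{Js}\gtrsim\frac VN\log\Big(1+\frac NV\Big).$$
The minimax loss is at least a constant times each term of $R$, and so at least a constant times their sum. □

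### E. Proof of Theorem 3

Every mapping satisfies $\Delta_\ell\le H(X)\le\ell\log V$ and $H_\ell\le\ell\log V$. Lengths above $n$ therefore contribute at most the last term of the theorem. In the rest of this section, sums over $\ell$ run over $\ell\le n$.

A *labelling* $F$ is a mapping on $A\cup\Sigma$. It gives a mapping $f$ on words, a sequence $\tau_\ell=F(1,\ell)\cdots F(\ell,\ell)$ for each length, and the pseudometric $\delta_F(a,a')=\mathbf 1[F(a)\ne F(a')]$. Note that $M_\ell(\delta_F)=\log\mu(\tau_\ell)$.

Let $h_\ell(F)$ be the mean Hamming distance between $f(W)$ and $\tau_\ell$ under $p_\ell$. Put
$$a_\ell(F)=\log\mu(\tau_\ell)-S_\ell(id),\qquad h(F)=\sum_\ell\pi_\ell h_\ell(F),\qquad\hat h(F)=\hat h(\delta_F).$$

**Lemma 5.** Every labelling satisfies $a_\ell(F)\le\Delta_\ell(f)+h_\ell(F)\log n$. If $F$ has at most $n^2$ labels, then also
$$D_\ell(f)\le a_\ell(F)+\lambda h_\ell(F)+2/N .$$

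*Proof.* Changing one symbol multiplies $\mu$ by a factor between $1/n$ and $n$. Thus $|\mathbf E\log\mu(f(W))-\log\mu(\tau_\ell)|\le h_\ell\log n$. With (1), this gives the first claim and also
$$D_\ell(f)\le a_\ell+h_\ell\log n+2H_\ell(f).$$
Give a pattern at Hamming distance $j$ from $\tau_\ell$ the weight $(n^3N)^{-j}$. The total weight is at most $(1+1/(nN))^n\le e^{1/N}$. Entropy is at most the cross-entropy with the normalized weights, so $H_\ell(f)\le h_\ell\log(n^3N)+1/N$. The second claim follows. □

**Lemma 6.** Step 1 of Definition 5 takes polynomial time. Given $\hat\delta$, the labelling $F$ of step 3 has at most $n^2$ labels and satisfies
$$\mathbf E\log\mu(\tau_\ell)\le M_\ell(\hat\delta),\qquad\mathbf E\,\hat h(F)\le\beta\,\hat h(\hat\delta).$$

The first inequality loses no constant factor. This is what allows the unknown quantity $S_\ell(id)$ to cancel below.

*Proof.* Fix $(i,\ell)$, and sort the numbers $1-\delta((i,\ell),(j,\ell))$, $j<i$, as $y_1\ge\dots\ge y_{i-1}$. The corresponding integral in $M_\ell$ equals $\sum_ky_k\log(1+1/k)$. The weights decrease in $k$, so this is a nonnegative combination of the sums
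$$y_1+\dots+y_k=\min_{t\in\mathbb R}\Big(kt+\sum_j\max(y_j-t,0)\Big).$$
The right side does not depend on the sorting. Minimizing $\Phi$ is therefore a linear program of polynomial size. Rounding its coefficients to polynomially many bits suffices for accuracy $1/N$.

There are at most $|\Sigma|+1\le n^2$ labels. No slot has label 0, and two slots with the same label are within distance $2\rho$. Hence
$$\log\mu(\tau_\ell)\le\sum_i\log\#\{j\le i:\hat\delta((i,\ell),(j,\ell))\le2\rho\}.$$
Since $2\rho$ is uniform on $(0,1)$, the right side has mean $M_\ell(\hat\delta)$.

The last bound is the argument of Calinescu et al. (2005). Fix two points $a,a'$, and list the slots $s_1,s_2,\dots$ by increasing distance to the set $\{a,a'\}$. Suppose that $F(a)\ne F(a')$, and let $s_j$ be the first slot in the random order that is within $\rho$ of this set. It is within $\rho$ of exactly one of the two points, which confines $\rho$ to an interval of length at most $\hat\delta(a,a')$. It also precedes $s_1,\dots,s_{j-1}$, an event of probability $1/j$ independent of $\rho$. Summing over $j\le n^2$ gives
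$$\mathbf P[F(a)\ne F(a')]\le2(1+2\log n)\,\hat\delta(a,a')=\beta\,\hat\delta(a,a').\qquad\square$$

**From the sample to the distribution.** Consider an event with probability $P$ and empirical frequency $\hat P$. By the multiplicative Chernoff bounds, each of the inequalities $P\le2\hat P+8y/N$ and $\hat P\le2P+8y/N$ fails with probability at most $e^{-y}$.

For a fixed position $i$, as $F$ ranges over labellings with values in $\Sigma\cup\{0\}$, there are at most $n^{2(V+n)}$ distinct events
$$\{i\le L\le n,\ F(W_i)\ne F(i,L)\}.$$
For each $F$, the probabilities of these events sum over $i$ to $h(F)$. Take a union bound over them and, separately, over the events $\{L=\ell\}$. With probability at least $1-1/N$, for all such $F$ and all $\ell\le n$,
$$h(F)\le2\hat h(F)+n\epsilon_1,\qquad\pi_\ell\le2\hat\pi_\ell+\epsilon_2,\qquad\hat\pi_\ell\le2\pi_\ell+\epsilon_2,\tag{8}$$
where $\epsilon_1\lesssim(V+n)\log(nN)/N$ and $\epsilon_2\lesssim\log(nN)/N$.

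Let $F$ be the output labelling, and put
$$\Psi=\sum_\ell\hat\pi_\ell a_\ell(F)+4\lambda\hat h(F).$$
We always have $0\le D_\ell(\tilde f_N)\le\log n!+2n\log n\le3n\log n$ and $0\le h_\ell(F)\le n$. Under (8), Lemma 5 gives
$$\sum_\ell\pi_\ell D_\ell(\tilde f_N)\le2\sum_\ell\hat\pi_\ell\big(a_\ell(F)+\lambda h_\ell(F)\big)+\frac4N+3n^2\epsilon_2\log n,$$
while
$$\sum_\ell\hat\pi_\ell h_\ell(F)\le2h(F)+n^2\epsilon_2\le4\hat h(F)+2n\epsilon_1+n^2\epsilon_2 .$$
When (8) fails, we still have $\sum_\ell\pi_\ell D_\ell-2\Psi\le5n\log n$, because $a_\ell\ge-\log n!$. Therefore
$$\mathbf E\sum_\ell\pi_\ell D_\ell(\tilde f_N)\le2\,\mathbf E\Psi+O\Big(\frac{n(V+n)\log^2(nN)}N\Big).\tag{9}$$

**Comparison with $f$.** Extend the given mapping $f$ to a labelling $F^*$ by labelling the slots of length $\ell$ with a most probable pattern under $p_\ell$. If that pattern has probability $P$, then
$$h_\ell(F^*)\le n(1-P)\le n\log(1/P)\le nH_\ell(f).$$
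By Lemma 6 and the inequality $\Phi(\hat\delta)\le\Phi(\delta_{F^*})+1/N$,
$$\mathbf E[\Psi\mid\text{sample}]\le\Phi(\hat\delta)-\sum_\ell\hat\pi_\ell S_\ell(id)\le\sum_\ell\hat\pi_\ell a_\ell(F^*)+4\lambda\beta\,\hat h(F^*)+\frac1N .$$
The labelling $F^*$ does not depend on the sample. Taking expectations and using the first part of Lemma 5,
$$\mathbf E\Psi\le\Delta(p\|f)+n(4\lambda\beta+\log n)\,i_c(p\|f)+\frac1N .$$
Since $4\lambda\beta+\log n\lesssim\log^2(nN)$, substituting into (9) proves the theorem. □

### F. Proofs of Propositions 1 and 2

Let $\boldsymbol u$ be a sentence of length $n$ made of $k=\min(n,V)$ distinct words, each used at least $\lfloor n/k\rfloor$ times. Its number of arrangements is
$$Q=n!/\mu(\boldsymbol u)\ge(k!)^{\lfloor n/k\rfloor}\ge k^{n/4}.$$
Let $p^\circ$ be uniform on these arrangements, so that $z$ is a minimal factorization of $p^\circ$. Put $b(f)=\log\big(\mu(f(\boldsymbol u))/\mu(\boldsymbol u)\big)$. If $p'$ is any distribution carried by at most $K$ arrangements of $\boldsymbol u$, then Definition 2 and (1) give
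$$i_c(p^\circ\|f)=\log Q-b(f),\qquad\Delta(p'\|f)\ge b(f)-\log K,\qquad D(p'\|id)\le\log K.\tag{10}$$

**Proof of Proposition 1.** (1) Take $p=p^\circ$. A nonempty incomplete set fails to cross some nonempty proper subset of the $k$ words. The indicator pattern of such a subset is uniform on at least two values, so the set has mass at most $1/2$. Thus $\gamma_n(p^\circ)\ge1/2$.

Apply (10) to $p'=\hat p_N$ with $K=N$. A plug-in maximizer $f$ does at least as well as $id$, so $\Delta(\hat p_N\|f)\le\log N$. Hence $b(f)\le2\log N$ and $D(p^\circ\|f)\ge\log Q-2\log N$.

If $N<k^{n/8}$, then $b(f)<\log Q$, so $f(\boldsymbol u)$ is not constant. Then $\mathcal G(p^\circ,f)$ omits the sentence $u_1u_1\cdots u_1$, which belongs to every minimal syntax.

(2) Give length $4^j$ probability $2^{-j}$ for $j\ge1$. Let $p_\ell$ be uniform on the sentences with equally many $a$'s and $b$'s. Then $z$ is the only minimal factorization, and $\mathcal G(p,id)=\operatorname{supp}p$ is not a minimal syntax.

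Let $L_{\max}$ be the largest sampled length. Since $\binom\ell{\ell/2}\ge2^{\ell/2}$, formula (1) gives
$$\Delta(\hat p_N\|z)\ge\frac{L_{\max}\log2}{2N}-\log N,\qquad\text{whereas}\qquad D(\hat p_N\|id)\le\log N .$$
We have $\mathbf P[L\ge t]\ge t^{-1/2}$ for $t\ge1$, so $\mathbf P[L_{\max}<N^{3/2}]\le\exp(-N^{1/4})$. By the Borel–Cantelli lemma, almost surely the plug-in maximizer is $id$ for all large $N$. □

**Proof of Proposition 2.** First take $\eta=1$. Draw a list of $N^2$ independent sentences from $p^\circ$, and let $p'$ be its empirical distribution. Both $p^\circ$ and $p'$ admit a mapping of loss at most $2\log N$. By (10), every $f$ satisfies
$$D(p^\circ\|f)+D(p'\|f)\ge\log Q-2\log N\ge\frac n8\log k .$$

A sample from $p'$ is obtained by drawing $N$ indices in the list. They are distinct with probability at least $1/2$. On that event the sample, averaged over the list, has the law of a sample from $p^\circ$. We can thus couple the two runs of the learner so that their outputs agree with probability at least $1/2$. The two expected losses then sum to at least $\frac n{16}\log k$. So either $p^\circ$ or some realization of $p'$ gives expected loss at least $\frac n{32}\log k$.

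For general $\eta$, give these distributions weight $\eta$ and put the remaining mass on a fixed one-word sentence. All losses are multiplied by $\eta$, and the same coupling applies. □
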